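\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cnf}{\mathsf{cnf}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\rep}{\mathsf{rep}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Resolution Lower Bounds for Random And/Or Trees\\and\\Application to the Binary Search Tree Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Label a binary tree with $n$ leaves by uniform connectives $\land,\lor$ and uniform literals on $k$ variables. If the resulting expression is unsatisfiable, how hard is it to prove so? If it is satisfiable, how hard is it to find a solution?

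Our main theorem holds for every shape of the tree. With probability at least $1-\eps$, the Plaisted--Greenbaum (one-sided) clausal form of the expression has no resolution refutation of size at most $\exp(k/(\log_2 2n)^{c(\eps)})$. Exhaustive search refutes any contradiction in size $O(n2^k)$.

We apply this to the random binary search tree, for which Genitrini and Mailler predicted a phase transition. If $\ln k/\ln\ln n\to\infty$ and $\limsup \ln^2k/\ln n<\pi^2/6$, the expression is a contradiction with probability bounded away from zero, and almost all these contradictions need refutations of size $\exp(k^{1-o(1)})$. When $\ln k$ is at least of order $\sqrt{\ln n}$, we also prove a sum-of-squares degree lower bound $k^{1-o(1)}$ for the same clausal form. In contrast, for every sequence $k=k_n$, a polynomial-time algorithm solves almost all satisfiable expressions of this model.
\end{abstract}

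\section{Introduction}

A random satisfiability problem raises three questions: when does a solution exist, can one be found efficiently, and can the absence of solutions be certified efficiently? Random $K$-{\sc sat} owes much of its importance to the last two. Chv\'atal and Szemer\'edi~\cite{CS} proved that its unsatisfiable instances of constant density have only exponentially long resolution refutations. Lower bounds are now known for the sum-of-squares method as well (see~\cite{KMOW}). On the satisfiable side, search is believed to become hard well before the threshold when $K$ is large~\cite{ACO}.

These results concern conjunctions of independent constraints. Quantitative logic studies expressions in which the connectives are themselves random. Its reference model, the Catalan and/or tree, was analysed by Lefmann and Savick\'y~\cite{LS}, Chauvin et al.~\cite{CFGG} and Kozik~\cite{Kozik}. Genitrini and Mailler~\cite{GM} turned it into a satisfiability problem by letting the number of variables grow with the size. That problem is easy. Almost all expressions are satisfiable, and almost all contradictions are \emph{simple}: two opposite literals are joined to the root through $\land$-nodes only.

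The random binary search tree behaves differently. With a fixed number of variables it computes each of the two constant functions with probability tending to $1/2$~\cite{CGM,BM}. Genitrini and Mailler conclude~\cite{GM} with the conjecture that, for a growing number of variables, it gives a satisfiability problem with a phase transition resembling that of $K$-{\sc sat}. For balanced trees of depth $h$, Lindenstrauss and Talagrand have found a threshold for computing a constant function at a number of variables exponential in $\sqrt h$ (we rely on the account in~\cite[Section~1]{Men}). Navarro and Voronkov~\cite{NV} have studied the hardness of another family of non-clausal random expressions experimentally. We know of no earlier proof-size lower bound for trees with random connectives.

\medskip
This paper addresses the two computational questions. We prove an analogue of the Chv\'atal--Szemer\'edi theorem for random and/or trees of \emph{arbitrary} shape, written in Plaisted--Greenbaum clausal form. For binary search trees it reverses the Catalan picture: over a wide range of parameters, almost all contradictions are hard for resolution. For these trees we also prove a sum-of-squares lower bound at the scale of the transition, and we show that search is easy all the way through the transition.

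The main difficulty is that a random and/or tree is not given as a conjunction of constraints, and half of its connectives offer a choice. We show that it is usually \emph{implied} by a conjunction of small blocks, each of which can be satisfied in many disjoint ways, together with a few literals. This rests on a new inequality for Pemantle's min-plus tree. We then apply to the blocks the method invented by Razborov~\cite{Raz} for the weak pigeonhole principle.

Section~\ref{sec:model} defines the models and the proof systems, and Section~\ref{sec:results} states and discusses the results. The two ingredients are developed in Section~\ref{sec:key}, for the decomposition into blocks, and Section~\ref{sec:width}, for Razborov's method. They are put to use in Section~\ref{sec:proofs}.

\section{Description of the models}\label{sec:model}

\subsection{Contextual definitions}

A {\bf shape} is a finite binary plane tree, and its {\bf size} is its number of leaves. Labelling its internal nodes by $\land$ or $\lor$ gives a {\bf tree-structure}. Labelling also its leaves by literals gives an {\bf and/or tree}, which we identify with a Boolean expression. An unsatisfiable expression is a {\bf contradiction}. A {\bf subtree} consists of a node and all its descendants. We write $|e|$ for the depth of a leaf $e$, and $[M]=\{1,\dots,M\}$.

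\begin{definition}
A {\bf witness} of a tree-structure is obtained by starting at the root and keeping both children of each kept $\land$-node and one child of each kept $\lor$-node. Its {\bf length} is its number of leaves. Witnesses are {\bf disjoint} if no two of them share a leaf.
\end{definition}

An assignment satisfies an and/or tree if and only if it makes all the leaves of some witness true.

\subsection{Random and/or trees}

Given a shape $\tau$ and $k\ge1$, let $F(\tau,k)$ be the and/or tree with uniform connectives and with leaf-labels uniform in $\{x_1,\bar x_1,\dots,x_k,\bar x_k\}$, all independent. Whenever we speak of the connectives of a shape, they are drawn in this way.

The {\bf random binary search tree} $\mathcal B_n$ is a single leaf if $n=1$. Otherwise the size of its left subtree is uniform in $[n-1]$ and, given their sizes, its two subtrees are independent random binary search trees. For a sequence $k=k_n\ge 1$ we put $F_n=F(\mathcal B_n,k_n)$.

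\subsection{Certificates of unsatisfiability}

\begin{definition}[Plaisted and Greenbaum~\cite{PG}]
The {\bf clausal form} $\cnf(F)$ of an and/or tree $F$ has an additional variable $y_v$ for every node $v$. It consists of the clause $y_{\mathrm{root}}$ and of the following clauses for each $v$:
\[
\begin{array}{ll}
\bar y_v\lor y_a\ \text{ and }\ \bar y_v\lor y_b &\text{if $v$ is a $\land$-node with children $a,b$;}\\
\bar y_v\lor y_a\lor y_b &\text{if $v$ is a $\lor$-node with children $a,b$;}\\
\bar y_v\lor z &\text{if $v$ is a leaf labelled by the literal $z$.}
\end{array}
\]
\end{definition}

It is satisfiable if and only if $F$ is. We view clauses as sets of literals. A {\bf resolution refutation} of a set of clauses is a sequence of clauses ending with the empty one. Each clause $C$ of the sequence either is an initial clause, or comes after two clauses $C_1\subseteq C\cup\{z\}$ and $C_2\subseteq C\cup\{\bar z\}$ for some variable $z$. Its size is its number of clauses. Runs of standard clause-learning solvers translate into such refutations~\cite{BKS}.

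Let $\Res(F)$ be the least size of a resolution refutation of $\cnf(F)$, with $\Res(F)=\infty$ if $F$ is satisfiable. Evaluating a contradiction of size $n$ bottom-up under each assignment gives
\begin{equation}\label{eq:brute}
\Res(F)=O(n2^k).
\end{equation}

\begin{definition}
Consider constraints on $\{0,1\}$-valued variables, and reduce polynomials by the rules $z^2=z$. A {\bf pseudo-solution of degree $d$} is a linear form $\pE$ on the polynomials of degree at most $d$ such that $\pE(1)=1$, $\pE(Q^2)\ge0$ whenever $\deg Q\le d/2$, and $\pE(\mathbf 1_{C\text{ fails}})=0$ for every constraint $C$.
\end{definition}

Here $d$ is at least twice the arity of the constraints. The Cauchy--Schwarz inequality gives $\pE(Q\mathbf 1_{C\text{ fails}})=0$ for $\deg Q\le d/2$. A pseudo-solution of degree $d$ therefore excludes sum-of-squares refutations of degree $d/2$.

\section{Main results and discussion}\label{sec:results}

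\begin{theorem}[Resolution]\label{thm:res}
For every $\eps>0$ there is a constant $c$ such that, for every shape $\tau$ of size $n\ge2$ and every $k\ge1$,
\[
\IP\left(\Res(F(\tau,k))\le\exp\left(\frac{k}{(\log_2 2n)^{c}}\right)\right)\le\eps .
\]
\end{theorem}

The bound is uniform in $\tau$, so it holds for random shapes too. It is informative for shapes that often produce contradictions. Catalan trees do not, but binary search trees do.

\begin{theorem}[Search]\label{thm:search}
There is a deterministic polynomial-time algorithm such that, for every sequence $(k_n)$, the probability that it finds a solution of $F_n$ and the probability that $F_n$ is satisfiable are both equal to
\[
\min\left\{1,\ \frac12+\frac{3\ln^2k_n}{\pi^2\ln n}\right\}+o(1).
\]
\end{theorem}

\begin{corollary}[Almost all contradictions are hard]\label{cor:hard}
Assume that $\ln k_n/\ln\ln n\to\infty$ and $\limsup\ln^2k_n/\ln n<\pi^2/6$. Then $F_n$ is a contradiction with probability bounded away from zero. Conditionally on this event, for every $\delta>0$, with probability tending to one,
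\[
\exp(k_n^{1-\delta})\le\Res(F_n)\le\exp(k_n).
\]
In particular, $\Res(F_n)$ is then superpolynomial in $n$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:search}. Every fixed power of $\ln n$ is $k_n^{o(1)}$, so the two bounds follow from Theorem~\ref{thm:res} and~\eqref{eq:brute}.
\end{proof}

By De Morgan's laws, $F_n$ and its negation have the same distribution. The corollary thus applies equally to proving tautologies.

\begin{theorem}[Sum of squares]\label{thm:sos}
Assume that $\liminf\ln k_n/\sqrt{\ln n}>0$. For every $\delta\in(0,1)$, with probability tending to one, $\cnf(F_n)$ has a pseudo-solution of degree $k_n^{1-\delta}$.
\end{theorem}

Let us compare these results with $K$-{\sc sat}. The transition predicted in~\cite{GM} exists, on the same scale as the threshold of Lindenstrauss and Talagrand. It is coarse, and the probability moves from $1/2$ to $1$. If $\ln k_n\sim\gamma\sqrt{\ln n}$ with $0<\gamma<\pi/\sqrt6$, both outcomes have positive limiting probability. Almost every contradiction then resists both proof systems, as in $K$-{\sc sat}. Almost every satisfiable expression is easy, so there is no algorithmic barrier.

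The usual route to resolution lower bounds is not available here. The size--width relation~\cite{BW} gives size $\exp(\Omega(\mathrm{width}^2/\mathrm{variables}))$. Width $k+O(1)$ always suffices, while $\cnf(F)$ has more than $n$ variables, and $n$ is superpolynomial in $k$ in Corollary~\ref{cor:hard}.

\medskip
\noindent{\bf Remark on the quotient model.} Genitrini and Mailler also ask what happens when the labelling is uniform among classes, up to renaming and negating variables, that use at most $k$ variables. Suppose that $k\le n/(2\ln n)$, a range which contains the whole transition. A uniform labelling misses some variable with probability at most $k\mathrm e^{-n/k}\le1/n$. Put $a_p=p^n/(p!\,2^p)$. There are at most $2^na_p$ classes using exactly $p$ variables, and at least $(1-1/n)2^na_k$ using all $k$. Moreover $a_{p-1}/a_p\le2k\mathrm e^{-n/k}\le2/n$ for $2\le p\le k$. The classes using all $k$ variables have equal cardinalities. Hence a uniform representative of a uniform class is within total variation distance $O(1/n)$ of a uniform labelling, and our results carry over up to this error.

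\section{Technical key point}\label{sec:key}

In this section only the connectives matter. Give the leaves of a tree-structure weights in $\{0,1,\dots,\infty\}$. Its {\bf value} is computed by taking sums at $\land$-nodes and minima at $\lor$-nodes. This is the least total weight of a witness.

Its {\bf dual value} is computed by exchanging the two operations. For weights in $\{0,1\}$, it is the largest number of disjoint witnesses that use only leaves of weight~$1$. Such a family is built by pairing witnesses at $\land$-nodes and pooling them at $\lor$-nodes. If the weights are independent of the connectives, the value and the dual value have the same law.

Let $X_\tau$ be the value of the shape $\tau$ when all weights are $1$, and write $X_h$ when $\tau$ is the complete tree of depth $h$. This is Pemantle's min-plus tree.

\begin{theorem}[Auffinger and Cable {\cite[Theorem 1]{AC}}]\label{thm:AC}
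As $h\to\infty$, the variable $3\ln^2X_h/(\pi^2h)$ converges in law to the uniform distribution on $[0,1]$.
\end{theorem}

\subsection{Comparing shapes}

Comparison principles for this recursion are central in~\cite{AC,Morfe}. We need a version for unequal subtrees. Below, $l$ ranges over the non-negative integers. For independent $B_1,B_2$, put $s_l(B_1,B_2)=\IP(\max(B_1,B_2)\le l<B_1+B_2)$, so that
\begin{equation}\label{eq:identity}
\IP(B_1+B_2>l)+\IP(\min(B_1,B_2)>l)=\IP(B_1>l)+\IP(B_2>l)+s_l(B_1,B_2).
\end{equation}

\begin{lemma}\label{lem:shift}
Let $A_1,A_2$ be independent, let $B_1,B_2$ be independent, and let $\eta_1,\eta_2\ge0$. Assume that $\IP(A_i>l)\le\IP(B_i>l)+\eta_i$ for all $l$. Then for each $l$, with $p_i=\min\{1,\IP(B_i>l)+\eta_i\}$,
\begin{equation}\label{eq:sum}
\IP(A_1+A_2>l)\le p_1+p_2-p_1p_2+s_l(B_1,B_2).
\end{equation}
If an independent fair coin chooses $\diamond\in\{+,\min\}$, then
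\begin{equation}\label{eq:step}
\IP(A_1\diamond A_2>l)\le\IP(B_1\diamond B_2>l)+\tfrac12(\eta_1+\eta_2).
\end{equation}
\end{lemma}

\begin{proof}
Define independent $B_i'$ by moving the lowest mass $\min(1,\eta_i)$ of the law of $B_i$ to $\infty$. Then $B_i'$ stochastically dominates $A_i$, and $\IP(B_i'>l)=p_i$. No finite value has gained mass, so $s_l(B_1',B_2')\le s_l(B_1,B_2)$. This proves~\eqref{eq:sum}. Adding $\IP(\min(A_1,A_2)>l)\le p_1p_2$ and using~\eqref{eq:identity} gives~\eqref{eq:step}.
\end{proof}

Walk down from the root of $\tau$, choosing a uniform child at each step. The {\bf harmonic depth} $D_\tau$ is the depth of the leaf reached.

\begin{lemma}\label{lem:compare}
\begin{enumerate}[(i)]
\item Let $(A_e)$ and $(B_e)$ be two families of independent weights on $\tau$, independent of the connectives, with values $A$ and $B$. If $\eta_e\ge0$ and $\IP(A_e>l)\le\IP(B_e>l)+\eta_e$ for all $e,l$, then $\IP(A>l)\le\IP(B>l)+\sum_e2^{-|e|}\eta_e$ for all $l$.
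\item For all $\tau,h,l$,
\[
\IP(X_h>l)-\IP(D_\tau<h)\le\IP(X_\tau>l)\le\IP(X_h>l)+\IP(D_\tau>h).
\]
\item If random shapes $\tau_n$ satisfy $D_{\tau_n}/h_n\to1$ in probability, with $h_n\to\infty$, then, uniformly in $l\ge1$,
\[
\IP(X_{\tau_n}\le l)=\min\left\{1,\frac{3\ln^2l}{\pi^2h_n}\right\}+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from~\eqref{eq:step} by induction. Item (ii) is clear if $h=0$ or if $\tau$ is a leaf. Otherwise, compare each subtree of the root with $X_{h-1}$ by induction, and apply~\eqref{eq:step} in each direction. For (iii), average (ii) over $\tau_n$ with $h=\lfloor(1\pm\delta)h_n\rfloor$, apply Theorem~\ref{thm:AC}, and let $\delta\to0$.
\end{proof}

We will often use the following case of (i). If the weights are independent and lie in $\{0,1\}$, and $Z$ is their value or their dual value, then
\begin{equation}\label{eq:zero}
\IP(Z>l)\ge\IP(X_\tau>l)-\sum_e2^{-|e|}\,\IP(e\text{ has weight }0).
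\end{equation}

\subsection{Many short witnesses}

A tree-structure can have one short witness and many disjoint witnesses without having many disjoint short witnesses. The next inequality is therefore not a union bound, although it has the form of one.

\begin{lemma}\label{lem:short}
For every shape $\tau$ and all integers $K\ge1$, $L\ge0$,
\[
\IP(\text{there are no $K$ disjoint witnesses of length at most $L$})\le\IP(X_\tau>L)+\IP(X_\tau<K).
\]
\end{lemma}

\begin{proof}
Attach to every node a non-decreasing list $\lambda(1),\lambda(2),\dots$ as follows. A leaf has the list $(1,\infty,\infty,\dots)$. At a $\land$-node, add the lists of the children term by term. At a $\lor$-node, merge them. By induction, the finite entries are the lengths of a family of disjoint witnesses. It is thus enough to prove, by induction on $\tau$ and for all $K,L$ at once, that at the root
\begin{equation}\label{eq:list}
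\IP(\lambda(K)>L)\le\IP(X_\tau>L)+\IP(X_\tau<K).
\end{equation}
This is clear for a leaf. Otherwise let $\lambda_i$ and $Y_i$ be the list and the unit-weight value of the $i$th subtree of the root. Put
\[
a_i=\IP(Y_i>L),\qquad b_i=\IP(Y_i<K),\qquad p_i=\min(1,a_i+b_i),\qquad u_i=a_i+b_i-p_i,
\]
and $s=s_L(Y_1,Y_2)$, $s'=s_{K-1}(Y_1,Y_2)$. By~\eqref{eq:identity}, twice the right-hand side of~\eqref{eq:list} equals
\begin{equation}\label{eq:target}
(a_1+a_2+s)+(b_1+b_2-s').
\end{equation}

{\bf First case: the root is a $\land$-node.} By induction, $\IP(\lambda_i(K)>l)\le\IP(Y_i>l)+b_i$ for all $l$. Hence~\eqref{eq:sum} gives
\[
\IP(\lambda(K)>L\mid\land)\le p_1+p_2-p_1p_2+s.
\]

{\bf Second case: the root is a $\lor$-node.} Let $\nu_i$ count the entries of $\lambda_i$ that are at most $L$. Then $\lambda(K)>L$ means $\nu_1+\nu_2<K$. By induction, $\IP(\nu_i<K')\le\IP(Y_i<K')+a_i$ for all $K'\ge1$. So $\nu_i$ stochastically dominates the variable $Y_i'$ obtained by moving the highest mass $a_i$ of the law of $Y_i$ to $0$. Take $Y_1',Y_2'$ independent.

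We have $\IP(Y_i'<K)=p_i$, and the mass removed from $[K-1]$ is $u_i$. The event defining $s_{K-1}$ requires both variables to lie in $[K-1]$. Therefore $s_{K-1}(Y_1',Y_2')\ge s'-u_1-u_2$, and
\[
\IP(\lambda(K)>L\mid\lor)\le\IP(Y_1'+Y_2'<K)\le p_1p_2-s'+u_1+u_2.
\]
The bounds of the two cases add up to~\eqref{eq:target}.
\end{proof}

\subsection{Decomposition into blocks}

We identify a partial assignment with the set of literals that it makes true.

\begin{proposition}\label{prop:blocks}
For every $\eps\in(0,1)$ there is an integer $c_0$ with the following property. Let $K\ge2$ and $L=K^{c_0}$, and let $\tau$ be any shape, of size $n$. With probability at least $1-4\eps$, one can construct from the connectives alone:
\begin{itemize}
\item an integer $0\le M\le n$ and pairwise disjoint sets of leaves $E_0$ and $E_{j,i}$, for $j\in[M]$ and $i\in[K]$, each of size at most $L$;
\item a partition $T_0,\dots,T_M$ of the nodes, an assignment $\rho_0$ of $(y_v)_{v\in T_0}$, and assignments $\rho_{j,i}$ of $(y_v)_{v\in T_j}$.
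\end{itemize}
For any labelling $F$ of the leaves, put
\[
\Lambda_0=\rho_0\cup\{\text{labels of }E_0\},\qquad
\Lambda_{j,i}=\Lambda_0\cup\rho_{j,i}\cup\{\text{labels of }E_{j,i}\}.
\]
Then every clause of $\cnf(F)$ meets $\Lambda_0$, or meets all of $\Lambda_{j,1},\dots,\Lambda_{j,K}$ for some $j$.
\end{proposition}

\begin{proof}
{\bf Ripe shapes.} By Theorem~\ref{thm:AC} there are $a,b,h_0>0$, depending on $\eps$, such that
\[
\IP(\ln X_h<a\sqrt h)\le\eps\quad\text{and}\quad\IP(\ln X_h>b\sqrt h)\le\eps\qquad\text{for all }h\ge h_0 .
\]
Put $h=\lceil\max(h_0,a^{-2}\ln^2K)\rceil$, and call a shape $\sigma$ \emph{ripe} if $\IP(D_\sigma<h)\le\eps$. A leaf is not ripe. By Lemma~\ref{lem:compare}(ii), a ripe shape satisfies $\IP(X_\sigma<K)\le2\eps$.

Suppose that no proper subtree of $\sigma$ is ripe. From any node other than the root, the walk then stops within $h$ steps with probability more than $\eps$. Thus $\IP(D_\sigma>1+qh)\le(1-\eps)^q$, which is at most $\eps$ for a suitable $q=q(\eps)$. Choose $c_0=c_0(\eps)$ so that $b\sqrt{1+qh}\le c_0\ln K$ for all $K\ge2$. Lemma~\ref{lem:compare}(ii) gives $\IP(X_\sigma>L)\le2\eps$. If in addition $\sigma$ is ripe, Lemma~\ref{lem:short} shows that it has $K$ disjoint witnesses of length at most $L$ with probability at least $1-4\eps$.

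{\bf Exploration.} We process the nodes of $\tau$ from the leaves upwards and declare each one \emph{true}, \emph{false} or \emph{pending}. A pending node carries a \emph{residual shape}. The leaves of this shape are leaves of $\tau$, and its internal nodes are nodes of $\tau$ whose connectives have not been revealed.
\begin{enumerate}[(1)]
\item A leaf is pending, and is its own residual shape.
\item If some child of $v$ is not pending, reveal the connective of $v$ and use the rules
\[
\mathrm{true}\land z=\mathrm{false}\lor z=z,\qquad \mathrm{true}\lor z=\mathrm{true},\qquad\mathrm{false}\land z=\mathrm{false}.
\]
If $v$ comes out pending, it inherits the residual shape of its pending child.
\item If both children are pending, join their residual shapes under $v$ to form a shape $\sigma$. If $\sigma$ is not ripe, then $v$ is pending with residual shape $\sigma$. If $\sigma$ is ripe, reveal its connectives. When it has $K$ disjoint witnesses of length at most $L$, declare $v$ true and call $\sigma$ a \emph{block} with \emph{top} $v$. Otherwise declare $v$ false.
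\end{enumerate}
At every stage, the unrevealed connectives are independent and uniform given the past. No proper subtree of a shape formed in (3) is ripe.

Give the statuses true, false and pending the scores $0$, $1$ and $4\eps$. In (2), the conditional expected score of $v$ is the average score of its children. In (3), it is at most $4\eps$, which is again that average. The expected score of the root is therefore at most $4\eps$.

Say that the exploration succeeds if the root is true, or if it is pending and its residual shape has a witness of length at most $L$. The probability of failure is at most $\IP(\text{root false})+2\eps\,\IP(\text{root pending})\le4\eps$.

{\bf Assignments.} Suppose that it succeeds. Number the blocks from $1$ to $M$, and let $E_{j,i}$ be the set of leaves of the $i$th witness of block $j$. Let $E_0$ be the set of leaves of the witness at the root if the root is pending, and $E_0=\emptyset$ otherwise.

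Let $T_j$ consist of the nodes of $\tau$ on the paths from the top of block $j$ to the leaves of that block, the top excluded. These nodes are pending, and the sets $T_j$ are disjoint. The assignment $\rho_{j,i}$ gives the value $1$ exactly to those nodes of $T_j$ that lie on a path to $E_{j,i}$. The remaining nodes form $T_0$. The assignment $\rho_0$ gives the value $1$ exactly to the true nodes and to the nodes on the paths from the root to $E_0$.

We have $y_{\mathrm{root}}\in\Lambda_0$. If $v$ is true and is not a top, its clauses meet $\Lambda_0$ by rule (2). So do the clauses of a node that $\rho_0$ sets to $0$.

Now let $v$ be the top of block $j$ or a node of $T_j$, and fix $i$. If $\bar y_v\in\Lambda_{j,i}$, the clauses of $v$ meet $\Lambda_{j,i}$. Otherwise $v$ lies on a path to $E_{j,i}$, and there are three possibilities.
\begin{itemize}
\item The node $v$ is a leaf. Its label is then in $\Lambda_{j,i}$.
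\item It has two pending children. It then belongs to the witness, which continues through both children at a $\land$-node and through one at a $\lor$-node.
\item It has one pending child. This child is on the path, and at a $\land$-node the other child is true.
\end{itemize}
In each case the clauses of $v$ meet $\Lambda_{j,i}$. The same argument shows that the clauses of the nodes on the paths to $E_0$ meet $\Lambda_0$.
\end{proof}

\section{Adjustment of Razborov's pseudo-width method}\label{sec:width}

There may be far more blocks than variables $x_i$, just as there are far more pigeons than holes in the weak pigeonhole principle. The random thresholds and the dimension count below are Razborov's~\cite{Raz}. Their combination with a closure operation is due to de Rezende, Nordstr\"om, Risse and Sokolov~\cite{RNRS}. We need a version in which a hole is replaced by an arbitrary set of literals, and we prove it in full.

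Consider sets of literals $\Lambda_{j,i}$, for $j\in[M]$ and $i\in[K]$, and call $i$ an {\bf option} of $j$. A {\bf selection} on $J\subseteq[M]$ is a map $\sigma:J\to[K]$ such that $\bigcup_{j\in J}\Lambda_{j,\sigma(j)}$ contains no two opposite literals.

\begin{proposition}\label{prop:width}
Let $M,w,\Delta\ge1$ and $R\ge2$ be integers with $M\le2^{R-1}$, and let $K=2\Delta(R+2)$. Let $\Phi$ be a set of clauses, and assume the following.
\begin{enumerate}[(a)]
\item Every clause of $\Phi$ meets all of $\Lambda_{j,1},\dots,\Lambda_{j,K}$ for some $j$.
\item Every $J\subseteq[M]$ with $|J|\le10w$ has a superset $\bar J$ with $|\bar J|\le2|J|$ and with this property. Whenever $\bar J\subsetneq I\subseteq[M]$ and $|I|\le60w$, some $j\in I\setminus\bar J$ has at least $K-\Delta$ options that extend every selection on $I\setminus\{j\}$ to a selection on $I$.
\end{enumerate}
Then every resolution refutation of $\Phi$ has size at least $\exp(w/(2R+1))$.
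\end{proposition}

\begin{proof}
Suppose that there is a refutation of size $S<\exp(w/(2R+1))$. For a clause $C$, put
\[
A_j(C)=\{i\in[K]:\Lambda_{j,i}\cap C=\emptyset\}.
\]

{\bf Thresholds.} Draw independent $r_1,\dots,r_M\in[R]$ with $\IP(r_j\ge r)=2^{1-r}$ for $r\in[R]$. Call $j$ \emph{tight} in $C$ if $|A_j(C)|\le2\Delta r_j$, and \emph{heavy} in $C$ if $|A_j(C)|\le2\Delta(r_j+1)$. Then
\[
\IP(j\text{ is heavy in }C)\le2\,\IP(j\text{ is tight in }C)+2^{1-R}.
\]
If the expected number of tight indices in $C$ is at least $2w$, Chernoff's bound shows that there are fewer than $w$ with probability at most $\mathrm e^{-w/4}$. Otherwise the expected number of heavy indices is at most $4w+1\le5w$, and there are more than $10w$ with probability at most $\mathrm e^{-5w/3}$.

Since $S<\mathrm e^{w/4}$, we can fix $(r_j)$ so that every clause of the refutation has at least $w$ tight indices or at most $10w$ heavy ones. Call $C$ \emph{wide} if it has at least $w$ tight indices, and then let $J(C)$ consist of $w$ of them. For any other clause, let $J(C)$ be the set of its heavy indices. Let $\bar J(C)$ be given by (b), so that $|\bar J(C)|\le20w$.

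{\bf Vector spaces.} Let $H_j$ be a real vector space of dimension $d_j=(2r_j+1)\Delta$. Choose vectors $e_{j,1},\dots,e_{j,K}\in H_j$ such that any $d_j$ of them form a basis, for instance Vandermonde vectors. Put $H=\bigotimes_{j\in[M]}H_j$. To a selection $\sigma$ on $J$ we attach the subspace
\[
H(\sigma)=\bigotimes_{j\in J}\mathbb R e_{j,\sigma(j)}\otimes\bigotimes_{j\notin J}H_j .
\]
Let $V(C)$ be the sum of the spaces $H(\sigma)$ over the selections $\sigma$ on $\bar J(C)$ that \emph{avoid} $C$, meaning that $\sigma(j)\in A_j(C)$ for all $j$ in their domain.

The empty clause has no heavy index, so $V(\emptyset)=H$. If $C\in\Phi$ is not wide, then (a) gives $j\in J(C)$ with $A_j(C)=\emptyset$, so $V(C)=0$. If $j$ is tight in $C$, the vectors $e_{j,i}$ with $i\in A_j(C)$ span a space of dimension at most $2\Delta r_j\le(1-\frac1{2R+1})d_j$. Hence
\begin{equation}\label{eq:dim}
\dim V(C)\le\mathrm e^{-w/(2R+1)}\dim H\qquad\text{if $C$ is wide.}
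\end{equation}

{\bf Inference steps.} Let $C$ be derived from $C_1\subseteq C\cup\{z\}$ and $C_2\subseteq C\cup\{\bar z\}$, and suppose that $C$ is not wide. We claim that $V(C)\subseteq V(C_1)+V(C_2)$.

Put $I=\bar J(C)\cup\bar J(C_1)\cup\bar J(C_2)$, so $|I|\le60w$. Use (b) to remove the elements of $I\setminus\bar J(C)$ one at a time. Take a selection $\sigma$ on $\bar J(C)$ avoiding $C$, and put these elements back in reverse order. None of them is heavy in $C$. When $j$ is put back, more than $2\Delta(r_j+1)-\Delta=d_j$ of its options therefore both lie in $A_j(C)$ and extend the current selection. Their vectors span $H_j$. It follows that $H(\sigma)$ is a sum of spaces $H(\sigma')$, where the $\sigma'$ are selections on $I$ avoiding $C$.

The literals of such a $\sigma'$ cannot include both $z$ and $\bar z$. So $\sigma'$ avoids $C_1$ or $C_2$, say $C_1$. Its restriction to $\bar J(C_1)$ is then one of the selections defining $V(C_1)$, and $H(\sigma')\subseteq V(C_1)$. This proves the claim.

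By induction along the refutation, $H=V(\emptyset)$ is contained in the sum of the spaces $V(C)$ with $C$ wide. With~\eqref{eq:dim}, this contradicts the bound on $S$.
\end{proof}

\section{Behaviour of refutations and solutions}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:res}}

Fix $\eps\in(0,1)$. We prove the theorem with $6\eps$ in place of $\eps$. With $c_0$ as in Proposition~\ref{prop:blocks}, put
\[
R=\lceil\log_2(n/\eps)\rceil+1,\quad\Delta=4R,\quad K=2\Delta(R+2),\quad L=K^{c_0},\quad N=KL,\quad w=\left\lfloor\frac{k}{3000N^2}\right\rfloor .
\]
A refutation has at least three clauses, so there is nothing to prove if $k<(\log_22n)^c$. Otherwise, for $c=c(\eps)$ large enough,
\[
w\ge1,\qquad L^2/k\le\eps,\qquad\frac{w}{2R+1}>\frac{k}{(\log_22n)^c}.
\]

Condition on connectives for which the construction of Proposition~\ref{prop:blocks} succeeds. The leaf-labels are still independent and uniform. For $J\subseteq[M]$, let $E(J)$ be the union of $E_0$ and of all $E_{j,i}$ with $j\in J$. As in pattern theory~\cite{Kozik,GM}, define the number of repetitions $\rep(J)$ as $|E(J)|$ minus the number of distinct variables on $E(J)$.

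\begin{lemma}\label{lem:rep}
With probability at least $1-2\eps$, we have $\rep(J)\le R|J|$ for all $J$ with $|J|\le60w$.
\end{lemma}

\begin{proof}
The empty set fails with probability at most $L^2/k\le\eps$. If $|J|=u\ge1$, then $|E(J)|\le2uN$. Reveal the labels one by one. Each repeats an earlier variable with conditional probability at most $2uN/k$. For $u\le60w$ this gives
\[
\IP(\rep(J)>Ru)\le\binom{2uN}{Ru}\left(\frac{2uN}{k}\right)^{Ru}\le\left(\frac{4\mathrm euN^2}{k}\right)^{Ru}\le4^{-Ru}.
\]
There are at most $n^u$ such sets, and $\sum_{u\ge1}(n4^{-R})^u\le\eps$.
\end{proof}

Assume that this event holds. Since $\rep(\emptyset)=0$, the set $\Lambda_0$ has no opposite literals. If $M=0$, it satisfies $\cnf(F)$ and $\Res(F)=\infty$. Otherwise we apply Proposition~\ref{prop:width}. Condition (a) holds because $\Lambda_0\subseteq\Lambda_{j,i}$.

To check (b), let $|J|\le10w$. Among the sets $I\supseteq J$ with $|I|\le60w$, let $\bar J$ maximise $\rep(I)-2R|I|$. Then
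\[
-R|\bar J|\ge\rep(\bar J)-2R|\bar J|\ge-2R|J|,
\]
so $|\bar J|\le2|J|$. Let $I\supsetneq\bar J$ with $|I|\le60w$. By maximality, $\rep(I)-\rep(\bar J)\le2R|I\setminus\bar J|$.

Call a leaf of $E(I)\setminus E(\bar J)$ \emph{shared} if its variable occurs on another leaf of $E(I)$. Consider a variable that labels $b\ge1$ shared leaves. If it occurs on $E(\bar J)$, it contributes $b$ to $\rep(I)-\rep(\bar J)$. If not, then $b\ge2$ and it contributes $b-1\ge b/2$. So there are at most $4R|I\setminus\bar J|$ shared leaves, and some block $j\in I\setminus\bar J$ has at most $4R=\Delta$ of them.

The sets $E_{j,i}$ are disjoint, so at least $K-\Delta$ of them contain no shared leaf. Each corresponding option extends every selection on $I\setminus\{j\}$. Indeed, the labels of $E_{j,i}$ are on distinct variables that the selection does not use, and $\rho_{j,i}$ concerns only $T_j$. This proves (b), and hence $\Res(F)\ge\exp(w/(2R+1))$. \qed

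\subsection{The fringe of a binary search tree}

For $1\le m<n$, call {\bf pieces} the maximal subtrees of $\mathcal B_n$ of size at most $m$. Contracting each piece to a leaf gives a shape $\mathcal C$, the {\bf crown}. Given the crown and the sizes $n_e$ of the pieces, the pieces are independent random binary search trees. We always apply Lemma~\ref{lem:compare}(i) and~\eqref{eq:zero} under this conditioning, and then average.

Along the downward walk, the size of the current subtree jumps from $i$ to a uniform element of $[i-1]$. The first size that is at most $m$ is thus uniform in $[m]$, and for every function $g$,
\begin{equation}\label{eq:average}
\IE\sum_{e\text{ leaf of }\mathcal C}2^{-|e|}g(n_e)=\frac1m\sum_{i=1}^mg(i).
\end{equation}
The sizes visited below $n$ are distributed as the record times of $n-1$ independent uniform variables. So each $i<n$ is visited with probability $1/i$, independently. If $m=n^{o(1)}$, it follows that $D_{\mathcal C}/\ln n\to1$ in probability. Lemma~\ref{lem:compare}(iii) then gives, uniformly in $l\ge1$,
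\begin{equation}\label{eq:crown}
\IP(X_{\mathcal C}\le l)=\min\{1,\theta_n(l)\}+o(1),\qquad\text{where }\theta_n(l)=\frac{3\ln^2l}{\pi^2\ln n}.
\end{equation}
For $m=1$ the crown is $\mathcal B_n$ itself.

\begin{lemma}\label{lem:half}
Let $m=n^{o(1)}$, and let $Z$ be the value of the crown for independent uniform weights in $\{0,1\}$. Then $\IP(Z\le l)=\min\{1,\frac12+\theta_n(l)\}+o(1)$, uniformly in $l\ge1$.
\end{lemma}

\begin{proof}
Fix the crown. Run on it the exploration of Proposition~\ref{prop:blocks}, declaring the leaves of weight $0$ true and treating no shape as ripe. By induction, each node is true or pending with probability $1/2$ each. If the root is true, then $Z=0$. Otherwise $Z=X_\sigma$ for its residual shape $\sigma$.

Let $D'_v$ be the harmonic depth of the residual shape of $v$, and $f_v(z)=\IE(z^{D'_v};\,v\text{ pending})$. If $v$ has children $a,b$, then rule (3) contributes $z(f_a+f_b)/4$ and rule (2) contributes $(f_a+f_b)/4$. Hence
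\[
f_v=\frac{1+z}2\cdot\frac{f_a+f_b}2,\qquad\text{and so}\qquad f_{\mathrm{root}}(z)=\frac12\,\IE\left[\left(\frac{1+z}2\right)^{D_{\mathcal C}}\right].
\]
Given that the root is pending, $D_\sigma$ thus has the law of a binomial variable with parameters $D_{\mathcal C}$ and $1/2$. Apply Lemma~\ref{lem:compare}(iii) with $h_n=\frac12\ln n$. We obtain $\IP(Z\le l)=\frac12+\frac12\min\{1,2\theta_n(l)\}+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}

Passing to a subsequence, we may assume that $\theta_n(k)\to\theta\in[0,\infty]$. It suffices to bound the probability of satisfiability from above and that of success from below.

\medskip
{\bf Upper bound.} We may assume $\theta<\infty$. Fix $\eta\in(0,1/2)$ and condition on the tree-structure $T$ of $F_n$. Let $q$ be the probability that independent uniform truth values at the leaves make $T$ true. The signs of the literals are uniform, so $\IP(F_n\text{ satisfiable}\mid T)\le2^kq$.

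Give each leaf independently the weight $0$ with probability $p=\frac12+\eta$, and the weight $1$ otherwise. Let $Z$ be the value. We claim that
\begin{equation}\label{eq:entropy}
\ln(1/q)\ge8\eta\,\IE(Z\mid T).
\end{equation}
We use Marton's sequential coupling~\cite{Marton}. Let $(U_e)$ be independent and uniform on $[0,1]$. Generate a uniform vector $\omega$ of truth values making $T$ true, leaf by leaf, as $\omega_e=\mathbf 1\{U_e\le p_e\}$, where $p_e$ is the conditional probability of $\omega_e=1$ given the earlier leaves. Give $e$ the weight $0$ if $U_e\le p$. Some witness is true under $\omega$, so $Z\le\#\{e:p<U_e\le p_e\}$. Therefore
\[
\IE(Z\mid T)\le\sum_e\IE\big((p_e-\tfrac12-\eta)_+\mid T\big)\le\frac1{4\eta}\sum_e\IE\big((p_e-\tfrac12)^2\mid T\big)\le\frac{\ln(1/q)}{8\eta}.
\]
The last step uses Pinsker's inequality and the chain rule: the law of $\omega$ has relative entropy $\ln(1/q)$ with respect to the uniform law. This proves~\eqref{eq:entropy}.

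Take $l=\lceil k/\eta^3\rceil$, so that $\theta_n(l)\to\theta$. By~\eqref{eq:zero} and~\eqref{eq:crown}, $\IP(Z>l)\ge\frac12-\theta-\eta-o(1)$. The event $\{\IP(Z>l\mid T)\ge\eta\}$ thus has probability at least $\frac12-\theta-2\eta-o(1)$. On this event,~\eqref{eq:entropy} gives $2^kq\le2^k\mathrm e^{-8k/\eta}\le\eta$. Hence $F_n$ is satisfiable with probability at most $\frac12+\theta+3\eta+o(1)$, and $\eta$ is arbitrary.

\medskip
{\bf The algorithm.} First try the assignment in which every variable is true. By symmetry this succeeds with probability $1/2$, which settles the case $\theta=0$. If it fails, put $K=\lceil\ln n\rceil$ and $m=\lceil\exp((\ln\ln n)^3)\rceil$, and proceed as follows ($m<n$ for large $n$).
\begin{enumerate}[(1)]
\item Give a piece the weight $0$ if it has $K$ disjoint witnesses with only positive literals. Otherwise give it the weight $1$ if it has $K$ disjoint witnesses, and the weight $\infty$ if it does not. Record the $K$ witnesses.
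\item Find a witness $W$ of the crown of least weight, and give up if this weight is infinite. Call the pieces of weight $1$ in $W$ \emph{paid}. Call a leaf \emph{dirty} if its variable occurs on another leaf that belongs to a paid piece.
\item In each piece of $W$, choose a recorded witness with no dirty leaf, and give up if there is none. Make the chosen literals of the paid pieces true, and set all other variables to true.
\end{enumerate}
The recursions for the value and the dual value perform these steps in polynomial time. Suppose that the algorithm does not give up. The chosen literals of the paid pieces are on distinct variables, and none of these variables occurs in the chosen positive witnesses. So all pieces of $W$ are true, and $F_n$ is satisfied.

\medskip
{\bf Its probability of success.} Assume $\theta>0$, so that $m=k^{o(1)}$. Put $l=\lfloor k/(2\mathrm e^4m^2)\rfloor$. Then $\theta_n(l)\to\theta$.

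Let $g(i)=\IP(X_{\mathcal B_i}<K)$. A piece of size $i$ has weight $\infty$ with probability $g(i)$. By~\eqref{eq:zero}, applied to the indicators of its positive literals, it has non-zero weight with probability at most $\frac12+g(i)$. Since $\ln^2K=o(\ln m)$, estimate~\eqref{eq:crown} shows that $g(i)\to0$ uniformly for $\sqrt m\le i\le m$. The average~\eqref{eq:average} therefore tends to $0$. By Lemma~\ref{lem:compare}(i) and Lemma~\ref{lem:half}, $W$ has weight at most $l$ with probability at least $\min\{1,\frac12+\theta\}-o(1)$.

This event, the witness $W$ and the recorded witnesses depend only on the tree-structure and the signs. Condition on these, and fix a piece of $W$. Reveal the variables of the other paid pieces, and then those of this piece one by one. Each of the latter repeats an earlier variable with conditional probability at most $2lm/k$. If all $K$ recorded witnesses contain a dirty leaf, there are at least $K/2$ such repetitions. This has probability at most
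\[
(2lm^2/k)^{\lceil K/2\rceil}\le\mathrm e^{-2K}\le n^{-2}.
\]
A union bound over at most $n$ pieces concludes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sos}}

A distribution on a Boolean cube is {\bf $t$-wise uniform} if its marginal on every set of at most $t$ coordinates is uniform. Call a predicate {\bf $t$-free} if its satisfying inputs support such a distribution. We regard a tree-structure as a predicate with one argument per leaf. We use the following case of a known result.

\begin{theorem}[Kothari, Mori, O'Donnell and Witmer {\cite[Theorem 1.2]{KMOW}}]\label{thm:KMOW}
Fix a $t$-free predicate $P$ with $t\ge2$, and constants $\alpha>1$ and $\beta$ with $2(\alpha-1)/(t-1)<\beta<1$. Draw $\lceil k^\alpha\rceil$ independent constraints, each applying $P$ to a uniform tuple of distinct variables among $k$, with uniform signs. With probability tending to one as $k\to\infty$, they have a pseudo-solution of degree $k^{1-\beta}$.
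\end{theorem}

A large random tree-structure is often false on nearly all inputs. It is nevertheless $t$-free.

\begin{lemma}\label{lem:free}
For every fixed $t$, the probability $g_t(n)$ that the tree-structure on $\mathcal B_n$ is not $t$-free tends to $0$.
\end{lemma}

\begin{proof}
We have $g_0=0$, so it suffices to pass from $t$ to $2t+1$. Fix $m$ and put $A=2^m$. We claim that the tree-structure is $(2t+1)$-free if its crown has $A$ disjoint witnesses $W_1,\dots,W_A$ made of $t$-free pieces.

For each piece of these witnesses, let $\mu$ be a $t$-wise uniform distribution on its satisfying inputs, and let $U$ be the uniform distribution on all its inputs. The piece has at most $m$ leaves, so $\mu\le AU$. Hence $\mu'=(AU-\mu)/(A-1)$ is a probability distribution, and it is $t$-wise uniform.

Choose $I$ uniformly in $[A]$. Given $I$, sample independently the pieces of $W_I$ from their distributions $\mu$, the pieces of the other witnesses from their distributions $\mu'$, and all remaining leaves uniformly. The resulting input is satisfying.

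We check that the parity of every non-empty set $S$ of at most $2t+1$ leaves is unbiased. This is clear if $S$ contains one of the remaining leaves. If $S$ lies in one piece, it holds because that piece has marginal $\mu/A+(1-1/A)\mu'=U$. Otherwise $S$ meets some piece in at least one and at most $t$ leaves, and the parity is unbiased even given $I$. This proves the claim.

Apply~\eqref{eq:zero} to the dual value of the crown, with weight $1$ on the $t$-free pieces. With~\eqref{eq:average} this gives
\[
g_{2t+1}(n)\le\IP(X_{\mathcal C}<A)+\frac1m\sum_{i=1}^mg_t(i).
\]
Let $n\to\infty$, using~\eqref{eq:crown}, and then let $m\to\infty$.
\end{proof}

We can now prove Theorem~\ref{thm:sos}. By assumption there is $\alpha>1$ with $\theta_n(\lfloor k^\alpha\rfloor)\ge1$ for all large $n$. Choose $t\ge2$ with $2(\alpha-1)/(t-1)<\delta/2$. Given $\eta\in(0,1)$, use Lemma~\ref{lem:free} to fix $m$ with $\frac1m\sum_{i\le m}g_t(i)\le\eta$.

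Call a piece \emph{good} if it is $t$-free and its leaves carry distinct variables. Give good pieces the weight $1$ and the others the weight $\infty$. By Lemma~\ref{lem:compare}(i), \eqref{eq:average} and~\eqref{eq:crown}, with probability at least $1-\eta-m^2/k-o(1)$ the crown has a witness $W$ made of at most $k^\alpha$ good pieces. Condition on the tree-structure and on the set of good pieces, and choose $W$ from this information. The labels of its pieces are then independent uniform tuples of literals on distinct variables.

Let $P$ be the conjunction, on disjoint sets of arguments, of all the $t$-free tree-structures of size at most $m$. It is a fixed predicate, and a product distribution shows that it is $t$-free. For each piece of $W$, place its literals in the corresponding arguments of a copy of $P$, and fill the other arguments with uniform literals on further distinct variables. Add independent constraints until there are $\lceil k^\alpha\rceil$. This system has the law required by Theorem~\ref{thm:KMOW}. With probability tending to one, it has a pseudo-solution $\pE$ of degree $k^{1-\delta/2}$.

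Substitute $1$ for $y_v$ at the nodes of $W$, including the roots of its pieces. At the other nodes of these pieces, substitute the polynomial in $x$ that gives the truth value of the subtree at $v$. It has degree at most $m$. Substitute $0$ for every other $y_v$.

Each clause of $\cnf(F_n)$ now holds identically, except those of the roots of the pieces of $W$. Such a clause $C$ can fail only when the corresponding constraint $C'$ fails. Both $\mathbf 1_{C\text{ fails}}$ and $\mathbf 1_{C'\text{ fails}}-\mathbf 1_{C\text{ fails}}$ are $\{0,1\}$-valued and of bounded degree, so each is its own square. Their images under $\pE$ are non-negative and add up to $0$, so $\pE(\mathbf 1_{C\text{ fails}})=0$.

Composing $\pE$ with the substitution therefore gives a pseudo-solution of $\cnf(F_n)$ of degree $k^{1-\delta/2}/m\ge k^{1-\delta}$, for large $n$. Since $\eta$ is arbitrary, the theorem follows. \qed

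\section{Conclusion}

The simplicity of typical contradictions in the Catalan model does not extend to binary search trees. In the range of Corollary~\ref{cor:hard}, resolution on the clausal form needs size $\exp(k^{1-o(1)})$ for almost all of them. In the same model, almost all satisfiable expressions are solved in polynomial time. Both facts come from small subtrees with many disjoint witnesses. These let an algorithm avoid conflicts between variables, and they prevent a refutation from forcing a conflict among a few blocks.

Three questions remain open. First, our lower bounds use the one-sided clausal form. They do not cover Tseitin's two-sided form, in which every subtree defines an extension variable. Second, we do not know whether the polylogarithmic factor in Theorem~\ref{thm:res} is necessary. Third, Theorem~\ref{thm:sos} requires $\ln k$ to be at least of order $\sqrt{\ln n}$, and it would be interesting to know whether sum-of-squares proofs remain ineffective throughout the range of Corollary~\ref{cor:hard}.

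\end{document}
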